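# Learning Causal Graphs with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the non-adaptive design of experiments for learning a causal graph when the sets of variables that can be intervened on together form a matroid. Size limits, non-intervenable variables, quotas and shared equipment all give constraints of this kind. We ask: (a) How many experiments does a given chordal skeleton need? (b) How many does the complete skeleton need? (c) Can the total cost be kept low at the same time? We introduce an efficiently computable lower bound $\Lambda$ and compare it with the optimum for every matroid. For (a), we construct designs of size $\Lambda+O(\tau+\tau\log\log n/\log(\tau+1))$, where $n$ is the number of variables and $\tau$ is the number of experiments needed just to touch every edge. The term $\tau$ cannot be removed. For (b), the optimum is $\Lambda+O(\Lambda^{8/9})$, and it is at most $\Lambda+2$ for strongly base orderable matroids. Thus Katona's theorem on separating systems extends asymptotically to all matroids. For (c), one design is within a constant factor of the optimum in both size and cost.

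## 1 Introduction

Observational data determine a causal graph only up to Markov equivalence, and the remaining edges have to be oriented by experiment. An experiment randomizes a set of variables and reveals the direction of each edge with exactly one end in that set. If every set is allowed, a skeleton with chromatic number $\chi$ needs exactly $\lceil\log\chi\rceil$ non-adaptive experiments [3, 8]. In a laboratory, most sets are not allowed.

Kocaoglu, Dimakis and Vishwanath [12] formulated the design problem for an abstract constraint on experiments. They then studied size limits, non-intervenable variables and costs, each by a separate method. Their first two constraints are both matroids. This suggests asking for the number of experiments under an arbitrary matroid constraint:

**Problem 1:** Given a chordal skeleton and a matroid of feasible experiments, how many experiments are needed, and how can they be found?

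**Problem 2:** How does the answer depend on the matroid when the skeleton is complete, so that observation tells us nothing?

**Problem 3:** If the variables have costs, can a feasible design be both short and cheap?

Matroids cover much more than a size limit. A cell may tolerate only a few perturbations in each pathway and a few in total, which gives a laminar matroid. Each target may need its own device, with each device reaching only certain targets, which gives a transversal matroid. Either constraint remains a matroid when we forbid some variables or add a size limit.

We show that one counting bound governs all three problems. For the first it is accurate up to an additive error, which has the best possible order when $\tau\ge\log n$. For the second it is asymptotically exact, uniformly over all matroids. For the third it gives constant factors in size and cost simultaneously. Section 3 states the results and compares them with earlier work. The Appendix contains the proofs.

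## 2 Notation and Terminology

### 2.1 Causal Graphs and Feasible Experiments

We use the model of [12]: the causal graph is acyclic, there are no latent confounders, and an intervention on $I$ orients the edges between $I$ and its complement. The edges left unoriented by observation form a chordal graph [8]. Accordingly, $G=(V,E)$ is a chordal graph with $n\ge3$ vertices, at least one edge, and clique number $\omega$. Such a graph has at most $n$ maximal cliques. We can list them, and color $G$ with $\omega$ colors, in polynomial time.

The constraint is a matroid $M$ on $V$ with rank function $r$, given by an independence oracle. We call its independent sets *feasible*. Its loops are the non-intervenable variables. We assume that no edge joins two loops, since otherwise the problem has no solution [12, Lemma 1]. We write $x(A)=\sum_{v\in A}x_v$ and
$$P(M)=\{x\in\mathbb R_{\ge0}^V: x(A)\le r(A)\text{ for all }A\subseteq V\}.$$
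The symbol $\log$ denotes the base 2 logarithm, and all implied constants are absolute.

### 2.2 Separating Systems and Words

A *design* is a list $I_1,\dots,I_m$ of feasible sets. The *word* of a vertex $v$ is the vector in $\{0,1\}^m$ that records which sets contain $v$. Its *weight* is its number of ones. A design is *separating* if adjacent vertices have different words. By [12, Theorem 1], these are exactly the designs that learn every causal graph with skeleton $G$. Let $\mathrm{OPT}$ be the least size of a separating design. Clearly $\mathrm{OPT}\le n$.

Let $\tau$ be the least number of feasible sets whose union is a vertex cover of $G$. Then
$$\tau\le \mathrm{OPT}\le\tau\lceil\log(\omega+1)\rceil. \tag{1}$$
For the upper bound, color the cover with nonzero words of length $\lceil\log(\omega+1)\rceil$, and split each resulting set into $\tau$ feasible sets.

For $a\le2^m$, let $W_m(a)$ be the total weight of the $a$ lightest words in $\{0,1\}^m$. This is a convex function of $a$. Let $N_k(m)=\sum_{i\le k}\binom mi$.

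## 3 Summary of Contributions

### 3.1 The Counting Bound

Suppose $2^m\ge\omega$. Call $d\in\mathbb R^V$ an *$m$-load* if
$$d\in mP(M)\qquad\text{and}\qquad d(K)\ge W_m(|K|)\ \text{ for every clique }K. \tag{2}$$
Think of $d_v$ as the number of times $v$ is intervened on. The first condition says that these interventions fit into $m$ experiments. The second says that every clique receives enough of them for its words to be distinct. Let $\Lambda$ be the least $m$ for which an $m$-load exists.

**Lemma 1.** *The weights of the words of any separating design of size $m$ form an $m$-load. Hence $\Lambda\le\mathrm{OPT}$. The number $\Lambda$ is computable in polynomial time. If $G$ is complete, an $m$-load exists if and only if*
$$2^m\ge n\qquad\text{and}\qquad W_m(|A|)\le m\,r(A)\ \text{ for all }A\subseteq V, \tag{3}$$
*and in that case an integer $m$-load can be found in polynomial time.*

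For a complete skeleton and a size limit $k$, the last condition reduces to $W_m(n)\le mk$. Katona's theorem [11] says that $\mathrm{OPT}=\Lambda$ in this case.

Some hypothesis on the constraint is needed for such a bound to be accurate. Split the vertices of a complete graph into $k$ blocks of size $k$, and allow exactly the experiments that lie inside one block. Then $k\log k$ experiments are necessary. However, if $P(M)$ is replaced by the convex hull of the allowed sets, $d\equiv2$ is a $2k$-load.

### 3.2 Designs for Chordal Skeletons

Our first main result reaches the counting bound with leading constant one.

**Theorem 1.** *For every chordal graph and every matroid, a randomized algorithm with expected polynomial running time finds a separating design of size at most*
$$\Lambda+O\!\left(\tau+\frac{\tau\log\log n}{\log(\tau+1)}\right).$$

If $\tau\ge\log n$, the error is $O(\tau)$, the price of touching every edge a constant number of additional times. If $\tau$ is bounded, the error is $O(\log\log n)$ experiments. The design is within a factor $1+o(1)$ of optimal whenever $\mathrm{OPT}/\tau$ grows faster than $1+\log\log n/\log(\tau+1)$. A gap of order $\tau$ does occur:

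**Proposition 1.** *For every $q\ge1$ there are a chordal graph on $2q+1$ vertices and a partition matroid with $\tau=q$, $\Lambda\le q+1$ and $\mathrm{OPT}\ge4q/3$.*

Earlier guarantees concern particular matroids. For a size limit, the constructions of [9, 17] separate all pairs of vertices, and [12] refines this approach using a coloring. Lindgren et al. [14] obtain the ratio $1+k\Delta(\Delta+1)/n$ for size limit $k$ and maximum degree $\Delta$. That ratio is better than ours on very sparse instances, while Theorem 1 is strongest when the cliques are large. The case of non-intervenable variables alone is solved in [12]. We know of no earlier treatment of general matroids, for which the construction in (1) can lose a factor of order $\log n$.

#### 3.2.1 A spreading algorithm

The construction has two stages. The first rounds a load down to integer quotas and then chooses $\Lambda$ experiments one at a time, following the scheme of Baranyai's factorization theorem [2]. A *cell* is the set of all vertices of one maximal clique that have a given word so far and a given remaining quota.

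Each experiment must be feasible, must leave the remaining quotas feasible, and must split all cells in the right proportions. We express the first two requirements as a matroid intersection. The third then follows from the randomized rounding of Chekuri, Vondrák and Zenklusen [4]. This rounding occasionally discards a unit of quota. We show that the discarded units never have to be restored.

**Algorithm 1** Spreading

> **Input:** $G$, $M$, $m$, and an integer vector $t\in mP(M)$.
> Set $\rho\leftarrow t$.
> **for** $s=m,m-1,\dots,1$ **do**
> 1. Label the vertices *chosen*, *passed* or *dropped* by the rounding in Appendix C. Resample until (4) holds for every cell.
> 2. Output the chosen vertices as the next experiment.
> 3. Decrease $\rho_v$ by one for every chosen or dropped vertex $v$.
>
> **end for**

After this stage, the unseparated edges form a graph with chromatic number $O(\Lambda^8\log n)$. The second stage writes the color of each vertex into its word. Intervening on a whole color class may be infeasible, so we encode each digit of the color as the *difference* between the indices of two experiments. The first index is then free, and we use that freedom to satisfy the matroid.

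### 3.3 Designs for the Complete Skeleton

For a complete skeleton the error is of lower order in every regime, even when $\tau$ is comparable to $\Lambda$.

A matroid is *strongly base orderable* if any two bases $Q_1,Q_2$ admit a bijection $\phi:Q_1\setminus Q_2\to Q_2\setminus Q_1$ such that $(Q_1\setminus Y)\cup\phi(Y)$ is a base for every $Y\subseteq Q_1\setminus Q_2$. All gammoids have this property [16, Section 42.6c]. They include all the examples in Section 1.

**Theorem 2.** *Let $G$ be complete, so that $\Lambda$ is the least $m$ satisfying (3).*

*a) For every matroid, $\Lambda\le\mathrm{OPT}\le\Lambda+O(\Lambda^{8/9})$. A design meeting the upper bound can be found in expected polynomial time.*

*b) For every strongly base orderable matroid, $\Lambda\le\mathrm{OPT}\le\Lambda+2$.*

Since $\Lambda\ge\log n$, part a) determines the number of independent sets needed to separate the elements of a matroid up to a factor $1+o(1)$ as $n\to\infty$. Katona's theorem is the exact statement for uniform matroids. Lángi et al. [13] study separation by other restricted families, such as those containing a constant fraction of all subsets. Our proof of a) uses Theorem 1 and a recent coloring theorem of Arndt et al. [1]. Our proof of b) uses the exchange argument of Davies and McDiarmid [5].

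**Corollary 1.** *Let $G$ be complete.*

*a) For every fixed $\varepsilon>0$, a separating design of size at most $(1+\varepsilon)\mathrm{OPT}$ can be found in expected polynomial time. Every deterministic adaptive strategy also needs $\mathrm{OPT}$ experiments in the worst case.*

*b) Suppose $M$ has rank $k$ and $r(A)\ge k|A|/n$ for all $A$. Then, as $n\to\infty$, $\mathrm{OPT}$ is within a factor $1+o(1)$ of the optimum when all sets of size at most $k$ are allowed.*

Thus a matroid constraint that is spread evenly over the variables costs asymptotically nothing beyond the size limit it implies.

### 3.4 Designs with Costs

Given costs $w_v\ge0$, the cost of a design is $\sum_iw(I_i)$.

**Theorem 3.** *Let $G$ be chordal, let $M$ be any matroid, and suppose that an $m$-load exists, where $m\le n$. A deterministic polynomial time algorithm finds a separating design of size at most $16m+20$ whose cost is at most four times that of any separating design of size $m$. In particular, $\mathrm{OPT}\le16\Lambda+20$.*

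For unconstrained experiments, [14] gives a $(2+\varepsilon)$-approximation of the cost when $m\ge\log\chi+\log\log n+5$. Theorem 3 uses more experiments, but it allows costs, size limits and non-intervenable variables to occur together. It also gives a constant ratio for Problem 1 on every instance.

Two questions remain open. We do not know whether the $\log\log n$ term in Theorem 1 is necessary, or whether $\mathrm{OPT}\le\Lambda+O(1)$ holds for complete skeletons under every matroid.

# Appendix

## A Background Results

Besides standard matroid algorithms and the Chernoff bound, we use the following five results.

**Fact 1** (Edmonds [6]; see [16, Chapter 42]). *The unions of $s$ independent sets of a matroid are the independent sets of another matroid. An integer vector $\rho$ lies in $sP(M)$ if and only if it is a sum of the indicator vectors of $s$ feasible sets. These sets can be found in time polynomial in $n$ and $s$.*

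The vector form follows from the usual partition theorem by replacing each $v$ with $\rho_v$ parallel copies.

**Fact 2** (Frank [7]). *Let $f\le g$ be integer-valued set functions that vanish on $\emptyset$, with $f$ supermodular and $g$ submodular. One can find in polynomial time an integer vector $d$ with $f(A)\le d(A)\le g(A)$ for all $A$.*

**Fact 3** (Chekuri, Vondrák and Zenklusen [4]). *Let $x$ be a convex combination of common independent sets of two matroids, and let $0<\gamma\le1/2$. One can sample a common independent set $R$ with $\mathbb E[\mathbf 1_R]=(1-\gamma)x$ and the following property. For every set $X$ and every $\delta\in[0,1]$, put $\mu=\mathbb E|R\cap X|$. Then each of the events $|R\cap X|\ge(1+\delta)\mu$ and $|R\cap X|\le(1-\delta)\mu$ has probability at most $\exp(-\gamma\delta^2\mu/20)$.*

The running time is polynomial in the input size and $1/\gamma$; see also [1, Section 5].

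**Fact 4** (Linhares et al. [15, Theorem 2]). *Let $M_0,M_1,M_2$ be matroids on one ground set. Suppose some point of the base polytope of $M_0$ lies in $P(M_1)\cap P(M_2)$. Then one can find in polynomial time a base $R$ of $M_0$ with $\mathbf 1_R\in2P(M_1)\cap2P(M_2)$.*

**Fact 5** (Arndt et al. [1, Theorem 1.6]). *There is a constant $C$ such that the following holds for $0<\varepsilon<1$. Suppose that each of two matroids on the same $a$ elements can be partitioned into $b$ independent sets, where $b\ge C\varepsilon^{-5}\log(a+b)$. Then a partition into at most $(1+\varepsilon)b$ common independent sets can be found in expected time polynomial in $a$, $b$ and $1/\varepsilon$.*

In [1], $b$ is exactly the larger of the two covering numbers. Adding $b$ mutually parallel elements to both matroids, as a direct summand, gives the form above.

## B The Counting Bound

**Proof of Lemma 1.** The vector of weights is $\sum_i\mathbf 1_{I_i}\in mP(M)$, and the words on a clique are distinct. This gives (2).

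We can test the first condition of (2), and find a violated inequality if there is one, by submodular minimization. For the second, sort each maximal clique by $d$ and check its initial segments. The ellipsoid method therefore optimizes linear functions over $m$-loads in polynomial time. Trying all $m\le n$ gives $\Lambda$.

If $G$ is complete, (2) implies (3). Conversely, $A\mapsto W_m(|A|)$ is supermodular because $W_m$ is convex. Hence (3) and Fact 2 give an integer $m$-load. ∎

The next lemma converts a bound on average weight into a bound on maximum weight, at the price of two coordinates.

**Lemma 2.** *Let $k\ge0$ be an integer. If $a\le2^m$ and $W_m(a)\le ka$, then $a\le N_k(m+2)$. In particular, if $d$ is an $m$-load, every clique on which $d_v\le k$ has at most $N_k(m+2)$ vertices.*

**Proof.** The cases $k=0$ and $k\ge m$ are immediate. Otherwise write $N_s=N_s(m)$ and $\lambda=N_{k-1}/N_k\in(0,1)$. Partial sums of the log-concave sequence $\binom ms$ are log-concave, so $N_s\le\lambda^{k-s}N_k$ for all $s\ge0$.

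Let $j\ge1$ be an integer, and let $|u|$ denote the weight of a word $u$. Summing $k+j-|u|$ over the $a$ lightest words gives
$$ja\le\sum_{u\in\{0,1\}^m}\max(k+j-|u|,0)=\sum_{s=0}^{k+j-1}N_s\le\frac{N_k}{(1-\lambda)\lambda^{j-1}}.$$

Choose $j$ with $\frac{j-1}j\le\lambda\le\frac j{j+1}$. On this interval the function
$$g(x)=j(1+2x)(1-x)x^{j-1}$$
is log-concave, so its minimum is attained at an endpoint. At an endpoint $x=i/(i+1)$ its value is
$$\Big(3-\frac2{i+1}\Big)\Big(\frac i{i+1}\Big)^i.$$
This equals $1$ for $i=0,1$. It exceeds $1$ for $2\le i\le6$ by direct evaluation, and it is at least $2.75/e>1$ for $i\ge7$. Hence $g(\lambda)\ge1$, and
$$a\le(1+2\lambda)N_k\le N_k+2N_{k-1}+N_{k-2}=N_k(m+2).\qquad∎$$

**Proof of Proposition 1.** Let $V=\{z\}\cup K\cup S$ with $|K|=|S|=q$. Make $K\cup\{z\}$ a clique and join it completely to $S$, with no edges inside $S$. This graph is chordal. A set is feasible if it avoids $z$ and has at most one vertex in each of $K$ and $S$.

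A vertex cover that avoids $z$ contains $K\cup S$, so $\tau=q$. We have $W_{q+1}(a)=a-1$ for $1\le a\le q+2$, so $\mathbf 1_{K\cup S}$ is a $(q+1)$-load.

Consider a separating design of size $m$. The words on $K$ are nonzero and have disjoint supports. Hence at least $2q-m$ of them are distinct words of weight one. The same holds for $S$, and no word occurs on both $K$ and $S$. Thus $2(2q-m)\le m$. ∎

## C The Two Constructions

**Lemma 3 (spreading).** *Let $1\le m\le n$ and let $t\in mP(M)$ be an integer vector. Suppose that, for every $k$, each clique has at most $D\binom mk$ vertices with $t_v=k$. In expected polynomial time, Algorithm 1 finds $m$ feasible sets such that at most $eD+O(m^8\log n)$ vertices of any clique share a word.*

**Proof.** Put $\gamma=1/(2m^2)$ and $B=40m\gamma^{-3}\ln(6n^2)$. When $s$ experiments remain, we maintain an integer vector $\rho\in sP(M)$. Initially $s=m$ and $\rho=t$.

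*One round.* Let $U$ be the support of $\rho$. Since $\rho_v\le s$, we have $0\le\rho-\mathbf 1_U\le(1-1/s)\rho$. Hence $\rho-\mathbf 1_U\in(s-1)P(M)$. The sets $Z\subseteq U$ with
$$\rho-\mathbf 1_U+\mathbf 1_Z\in(s-1)P(M)$$
are the independent sets of a matroid $M'$. Indeed, by Fact 1, we obtain $M'$ by taking $\rho_v$ parallel copies of each $v$, forming the $(s-1)$-fold union, and contracting all but one copy of each $v\in U$.

Define two matroids on $U\times\{0,1\}$. The first is the direct sum of $M|U$ on $U\times\{1\}$ and $M'$ on $U\times\{0\}$. The second allows at most one of $(v,0)$ and $(v,1)$ for each $v$.

Write $\rho=\sum_{i=1}^s\mathbf 1_{J_i}$ with each $J_i$ feasible. Each set $(J_i\times\{1\})\cup((U\setminus J_i)\times\{0\})$ is independent in both matroids. The average of these $s$ sets is the point
$$x_{(v,1)}=\rho_v/s,\qquad x_{(v,0)}=1-\rho_v/s.$$
Apply Fact 3 to $x$ and write the result as $(I\times\{1\})\cup(Z\times\{0\})$. Call the vertices of $I$ *chosen*, those of $U\setminus(I\cup Z)$ *dropped*, and all other vertices of $V$ *passed*. The experiment $I$ is feasible. The new quota vector is $\rho-\mathbf 1_U+\mathbf 1_Z$, which lies in $(s-1)P(M)$.

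*Splitting the cells.* There are at most $n^2$ nonempty cells before the round. For each cell $X$, with quota $k$, we require
$$\#\text{chosen}\le\tfrac ks|X|+B,\qquad \#\text{passed}\le\big(1-\tfrac ks\big)|X|+B,\qquad \#\text{dropped}\le2\gamma|X|+B, \tag{4}$$
where the counts are taken inside $X$. These inequalities are automatic if $k=0$ or $|X|\le B$.

Otherwise, the number chosen has mean $(1-\gamma)\frac ks|X|\ge B/(2m)$. By Fact 3 with $\delta=\gamma$, it exceeds $\frac ks|X|$ with probability at most $\exp(-\gamma^3B/(40m))=1/(6n^2)$. The same argument applies to the number passed if $k<s$, and that number is zero if $k=s$. The number not dropped has mean $(1-\gamma)|X|$. It falls below $(1-\gamma)^2|X|$ with probability at most $1/(6n^2)$, which gives the third inequality.

Thus (4) holds for all cells with probability at least $1/2$. We check it and resample until it holds.

*The size of the cells.* Let $\Phi_s$ be the maximum of $|X|/\binom sk$ over all nonempty cells when $s$ experiments remain, where $k$ is the quota of $X$. Then $\Phi_m\le D$.

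Consider a cell after the round, with quota $k\le s-1$. If its word ends in $1$, it consists of the chosen vertices of one old cell with quota $k+1$. Its size is at most
$$\frac{k+1}s\binom s{k+1}\Phi_s+B=\binom{s-1}k\Phi_s+B.$$
If its word ends in $0$, it consists of the passed vertices of one old cell with quota $k$ and the dropped vertices of one with quota $k+1$. Its size is at most
$$\Big(1-\frac ks\Big)\binom sk\Phi_s+2\gamma\binom s{k+1}\Phi_s+2B\le(1+2\gamma m)\binom{s-1}k\Phi_s+2B.$$
Therefore $\Phi_{s-1}\le(1+1/m)\Phi_s+2B$, and
$$\Phi_0\le e(D+2mB)=eD+O(m^8\log n).$$
At the end all quotas are zero. So the vertices of a maximal clique that share a word form a single cell, of size at most $\Phi_0$. ∎

**Lemma 4 (difference encoding).** *Let $U\subseteq V$ and let $q\ge1$ be an integer. Suppose each $v\in U$ has an integer $1\le t_v\le q$ and a message $y_v\in(\mathbb Z/\ell_v\mathbb Z)^{t_v}$, where $\ell_v=\lfloor q/t_v\rfloor$. Suppose that $(1/\ell_v)_{v\in U}\in P(M|U)$. In time polynomial in $n$ and $q$, we can find $4q$ feasible subsets of $U$ such that each $v\in U$ lies in exactly $2t_v$ of them, and vertices with different pairs $(t_v,y_v)$ have different words.*

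**Proof.** Take as ground set the triples $(v,i,a)$ with $v\in U$, $0\le i<t_v$ and $0\le a<\ell_v$. Give each triple two positions in $\{0,\dots,q-1\}$:
$$\text{left position } i\ell_v+a,\qquad\text{right position } i\ell_v+\big((a+y_v(i))\bmod\ell_v\big).$$
Distinct triples of one vertex have distinct left positions and distinct right positions.

Let $M_0$ be the partition matroid whose bases select one value of $a$ for each pair $(v,i)$. A set of triples is independent in $M_1$ if, for each left position, the vertices of its triples at that position form a feasible set. Thus $M_1$ is a direct sum of restrictions of $M$. Define $M_2$ in the same way using right positions.

The point $x_{(v,i,a)}=1/\ell_v$ satisfies the hypothesis of Fact 4. Let $R$ be the resulting base. For each of the $q$ left positions and $q$ right positions, collect the vertices that have a triple of $R$ at that position. By Fact 1, each of these $2q$ sets can be partitioned into two feasible sets. These are our $4q$ experiments.

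The word of $v$ has weight $2t_v$, so it determines $t_v$ and $\ell_v$. It also determines the left and right positions of $v$ in the interval $[i\ell_v,(i+1)\ell_v)$. Their difference modulo $\ell_v$ is $y_v(i)$. ∎

## D Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Let $m=\Lambda$, let $d$ be an $m$-load, and put $t_v=\min(\lfloor d_v\rfloor,\lfloor m/2\rfloor)$. Then $t\in mP(M)$.

Consider a clique on which $t_v=k$. If $k<\lfloor m/2\rfloor$, then $d_v\le k+1$ on this clique. By Lemma 2 its size is at most
$$N_{k+1}(m+2)\le4N_{k+1}(m)\le4(k+2)\binom m{k+1}\le8m\binom mk.$$
If $k=\lfloor m/2\rfloor$, its size is at most $2^m\le(m+1)\binom mk$. So Lemma 3 applies with $D=8m$.

The edges that these $m$ experiments fail to separate form a disjoint union $G'$ of induced subgraphs of $G$. The graph $G'$ is chordal, so we can color it with $\kappa=O(m^8\log n)$ colors. We take $\kappa\ge2$. By (1) and Lemma 1,
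$$\log\kappa=O(\log(\tau+1)+\log\log n).$$

Next, minimize $\theta$ subject to $z\in\theta P(M)$ and $z_u+z_v\ge1$ for all $uv\in E$. This linear program has value $\theta\le\tau$. The set $U=\{v:z_v\ge1/2\}$ is a vertex cover. With $q=\max(2,\lceil2\theta\rceil)$ we have $\mathbf 1_U\in qP(M)$. Hence $\tau\le q\le2\tau$, the first inequality by Fact 1.

Write the colors in base $q$, using $h=\lceil\log\kappa/\log q\rceil\ge1$ digits. Apply Lemma 4 to $U$ once for each digit, with that digit as a message of length one.

An edge of $G'$ with both ends in $U$ is now separated, because its ends differ in some digit. An edge with exactly one end in $U$ is separated, because only that end occurs in the new experiments. The total size is
$$m+4qh=\Lambda+O\!\left(\tau+\frac{\tau\log\log n}{\log(\tau+1)}\right).\qquad∎$$

**Proof of Theorem 3.** Find an $m$-load $d$ that minimizes $\sum_vw_vd_v$. By Lemma 1, this sum is at most the cost of any separating design of size $m$. Since $W_m(2)=1$, the set $U=\{v:d_v\ge1/2\}$ is a vertex cover.

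For $v\in U$ put $t_v=\lceil d_v\rceil\le\min(2d_v,m)$, and let $q=4m+5$. Then
$$\ell_v=\Big\lfloor\frac q{t_v}\Big\rfloor\ge\frac{q-t_v+1}{t_v}\ge\frac{3(m+2)}{t_v}.$$
So $1/\ell_v\le d_v/m$, and the hypothesis of Lemma 4 holds.

By Lemma 2, the vertices of $U$ with $t_v=k$ induce a chordal graph with clique number at most
$$N_k(m+2)\le\big(e(m+2)/k\big)^k\le\lfloor q/k\rfloor^k.$$
Color this graph properly with messages of length $k$, for each $k$. Lemma 4 now gives a separating design with $4q=16m+20$ experiments. Each $v\in U$ is used $2t_v\le4d_v$ times, and no other vertex is used. ∎

## E Proofs for the Complete Skeleton

**Lemma 5.** *Suppose a matroid $M$ on $n$ elements satisfies (3). In polynomial time we can find an integer vector $t\in mP(M)$ whose entries, in some order, are the weights of the $n$ lightest words of length $m+2$.*

**Proof.** Take an integer $m$-load $d$ from Lemma 1. If its $i$th smallest entry is $k$, then $i\le N_k(m+2)$ by Lemma 2. So the $i$th lightest word of length $m+2$ has weight at most $k$. Lower the entry to that weight. ∎

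**Proof of Theorem 2b).** Take $t$ from Lemma 5 with $m=\Lambda$. We run $m+2$ rounds, starting from $\rho=t$. As before, a cell consists of all vertices with a given word so far and a given quota. When $s$ rounds remain, we maintain that $\rho\in sP(M)$ and that every cell with quota $k$ has at most $\binom sk$ vertices. This holds initially. For $s=0$ it says that all words are distinct.

Among all decompositions $\rho=\sum_{i=1}^s\mathbf 1_{J_i}$ into feasible sets, choose one that minimizes $\sum_{i,X}|J_i\cap X|^2$, where $X$ ranges over the cells. We claim that, for each $X$, the numbers $|J_i\cap X|$ differ by at most one.

Suppose this fails for $J_1$ and $J_2$. Extend them to bases $Q_1,Q_2$ with exchange bijection $\phi$. Form two matchings on $J_1\triangle J_2$. The first consists of the pairs $\{y,\phi(y)\}$ contained in this set. The second pairs up the elements of this set within each cell, leaving at most one per cell unpaired. The union of two matchings is bipartite. Let $Y_1,Y_2$ be its sides, and put $J_i'=(J_1\cap J_2)\cup Y_i$ for $i=1,2$.

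Each $J_i'$ lies in $Q_1\cup Q_2$ and contains no pair $\{y,\phi(y)\}$. It is therefore contained in a base. Moreover, $\mathbf 1_{J_1'}+\mathbf 1_{J_2'}=\mathbf 1_{J_1}+\mathbf 1_{J_2}$, and on every cell the sizes of the two new sets differ by at most one. The sum of squares has strictly decreased, which proves the claim.

Use $J_1$ as the next experiment and subtract $\mathbf 1_{J_1}$ from $\rho$. For a cell $X$ with quota $k$, the numbers $|J_i\cap X|$ sum to $k|X|$. Hence
$$|X\cap J_1|\le\Big\lceil\frac{k|X|}s\Big\rceil\le\binom{s-1}{k-1},\qquad|X\setminus J_1|\le\Big\lceil\frac{(s-k)|X|}s\Big\rceil\le\binom{s-1}k.$$
These sets are the new cells, so the invariant is preserved. ∎

**Proof of Theorem 2a).** Let $m=\Lambda$. Since $n\le2^m$, we may assume that $m$ exceeds a large absolute constant. Put $T=\lceil m^{1/9}\rceil$.

We split the matroid into a part on which the error in Theorem 1 is small and a part that needs only light words. Let $F\subseteq V$ minimize the submodular function $m\,r(F)-T|F|$. Let $H=V\setminus F$, and let $r'$ be the rank function of the contraction $M/F$. Comparing $F$ with $\emptyset$ and with $F\cup A$ gives
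$$m\,r(F)\le T|F|,\qquad m\,r'(A)\ge T|A|\quad\text{for all }A\subseteq H. \tag{5}$$

*Step 1: separating $H$ in $M/F$.* We check that $M/F$ satisfies (3). Let $A\subseteq H$. If the $|A|$ lightest words all have weight at most $T$, then $W_m(|A|)\le m\,r'(A)$ by (5). Otherwise all later words have weight greater than $T$, and
$$W_m(|A|)+T|F|\le W_m(|A\cup F|)\le m\,r(A\cup F)\le m\,r'(A)+T|F|.$$
This gives the same conclusion.

By (5) and Fact 1, $H$ is a union of $\lceil m/T\rceil$ sets independent in $M/F$. Also $\log\log n\le\log m$. The function $x/\log(x+1)$ is increasing, so Theorem 1 separates all pairs in $H$ using $m+O(m/T)$ sets independent in $M/F$. (If $|H|\le2$, one set suffices.)

*Step 2: distributing $F$ among blocks.* The restriction $M|F$ satisfies (3), and $W_m(|F|)\le T|F|$ by (5). Lemma 2 gives
$$|F|\le N_T(m+2)\le(m+3)^T.$$
Lemma 5 therefore gives an integer vector $t\in mP(M|F)$ whose entries are at most $T$, with at most $\binom{m+2}k$ of them equal to $k$. Put
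$$\varepsilon=1/T,\qquad L=T^2,\qquad\beta=\frac{m+2}{L-T},\qquad b=\lceil(1+\varepsilon)\beta\rceil.$$
Independently for each $v\in F$, choose a uniformly random set $\sigma(v)\subseteq\{1,\dots,L\}$ of size $t_v$. Let $F_j=\{v:j\in\sigma(v)\}$. We claim that, with probability $1-o(1)$:

- (i) $|F_j\cap A|\le b\,r(A)$ for every $j$ and every flat $A$ of $M|F$;
- (ii) every subset of $\{1,\dots,L\}$ of size $k$ is chosen by at most $b^k$ vertices.

For (i) we use the standard union bound over flats (compare [1, 10]). The mean of $|F_j\cap A|$ is $t(A)/L\le\beta r(A)$. The count is zero if $r(A)=0$. If $r(A)=i\ge1$, the Chernoff bound gives failure probability at most $\exp(-\varepsilon^2\beta i/3)$, and there are at most $|F|^i$ flats of rank $i$.

For (ii), the case $k=0$ holds because at most one vertex has $t_v=0$. For $1\le k\le T$, the mean is at most $\binom{m+2}k/\binom Lk\le\beta^k$. Since $b^k\ge(1+\varepsilon)\beta^k$, each of the at most $2^L$ sets fails with probability at most $\exp(-\varepsilon^2\beta/3)$.

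We have $\varepsilon^2\beta=\Omega(m^{5/9})$, while $T\log(m+3)$ and $L$ are both $O(m^{2/9})$. So both union bounds are $o(1)$, as claimed. Property (i) is equivalent to $\mathbf 1_{F_j}\in bP(M)$ for all $j$. We can therefore check both properties and resample until they hold.

*Step 3: separating $F$ in $M|F$.* Process the blocks $j=1,\dots,L$ in order. A *group* consists of all vertices with a given set $\sigma$ and a given word so far. Before block $j$, we maintain that each group has at most $b^k$ vertices, where $k=|\sigma\cap\{j,\dots,L\}|$. For $j=1$ this is (ii).

Split each group contained in $F_j$ into at most $b^{k-1}$ chunks of size at most $b$. Consider $M|F_j$ and the partition matroid that allows one vertex from each chunk. Each can be partitioned into $b$ independent sets, the first by (i) and Fact 1. Moreover,
$$b=\Theta(m^{7/9}),\qquad\varepsilon^{-5}\log(|F|+b)=O(m^{6/9}\log m).$$
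So Fact 5 partitions $F_j$ into at most $(1+\varepsilon)b$ common independent sets. Use these as experiments. Each contains at most $b^{k-1}$ vertices of such a group, so the invariant is preserved.

After the last block, every group is a single vertex. The word of $v$ also determines $\sigma(v)$, since $v$ occurs in exactly the blocks of $\sigma(v)$. Hence all words on $F$ are distinct. The number of experiments is at most
$$L(1+\varepsilon)b=m+O(m/T+T^2)=m+O(m^{8/9}).$$

*Step 4: combining the designs.* The union of an independent set of $M|F$ and an independent set of $M/F$ is feasible. Pad the designs of Steps 1 and 3 to the same length with empty sets, and take their unions term by term. This separates all pairs within $F$ and all pairs within $H$, using $m+O(m^{8/9})$ experiments. Finally, add the $\lceil m/T\rceil$ feasible sets whose union is $H$. They separate $H$ from $F$. ∎

**Proof of Corollary 1.** a) Theorem 2a) gives the ratio $1+\varepsilon$ unless $\Lambda$ is bounded in terms of $\varepsilon$. In that case $n\le2^\Lambda$ is bounded too, and exhaustive search applies.

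For adaptive strategies we use the adversary argument of [17]. The adversary keeps an ordered partition of $V$, initially with one class. Given an experiment $I$, it replaces each class $X$ by $X\cap I$ followed by $X\setminus I$. It then orients each cut edge from the earlier class to the later one.

Suppose two vertices remain in one class at the end. There are two linear orders that refine the partition, place these vertices consecutively, and differ only by swapping them. They give different causal graphs, and both agree with all the answers. Hence the experiments of a successful strategy on this run form a separating design.

b) Taking $A=V$ in (3) gives $W_m(n)\le mk$. Conversely, this inequality and the convexity of $W_m$ give
$$W_m(|A|)\le\frac{|A|}nW_m(n)\le m\,r(A).$$
So $M$ has the same value of $\Lambda$ as the uniform matroid of rank $k$. Apply Theorem 2a) to both matroids. ∎
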